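\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\R}{\mathbb{R}}

\title{Three-dimensional Coulomb sums to polynomial accuracy\\
in $o(N\log N)$ time on a word RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the error must decrease like a power of $N$, the fast multipole method needs of the order of $N\log^2N$ operations for the Coulomb potentials of $N$ particles in three dimensions. For uniformly distributed particles, no splitting of the kernel into a separable part and a short-range part summed pair by pair can do better than $N\log N$. We show that the problem itself is easier than this. On a random access machine with words of $\Theta(\log N)$ bits, and for coordinates and charges of $O(\log N)$ bits, all potentials can be computed to within $N^{-c}$ in time $O(N(\log N)^{3/5+\eta})$, for any fixed $c$ and $\eta>0$. The algorithm is deterministic, the distribution of the particles is arbitrary, and all precomputation is counted.

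Near interactions are summed modulo small primes, at less than one machine operation per pair. Multipole expansions are formed from a factorization of the solid harmonics. The same bound holds for forces, for the Stokeslet, and for the Yukawa and Helmholtz kernels with a fixed rational parameter. For every efficiently computable, asymptotically smooth convolution kernel in $d$ dimensions, we obtain the exponent $(d^2-1)/(2d+1)$ in place of $3/5$, and for rational power functions the exponent $(d-1)/2$. The results are asymptotic, and no practical speedup is claimed.
\end{abstract}

\section{Introduction}

Given points $\x_1,\dots,\x_N\in\R^d$ carrying charges $\rho_1,\dots,\rho_N$, we wish to compute the potentials
\begin{equation}\label{sum}
u_i=\sum_{j\ne i}K(\x_i-\x_j)\rho_j,\qquad i=1,\dots,N.
\end{equation}
The central example is the Coulomb kernel $K(\x)=1/|\x|$ in $\R^3$. Fast algorithms for \eqref{sum} work either on a tree, like the fast multipole method (FMM) \cite{CGR,GR87,GR97} and multilevel summation \cite{BL}, or on a uniform grid, like particle-mesh Ewald summation \cite{DYP}. The dual-space multilevel kernel-splitting (DMK) framework of Jiang and Greengard \cite{JG} unifies these approaches and applies to a broad class of kernels.

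The FMM and DMK have linear cost when the accuracy is fixed. If $p$ bits are wanted, the standard counts are $O(Np^2)$ for the three-dimensional FMM \cite{Mar} and $O(Np^d)$ for DMK. Prolate splittings \cite{BTK,JG} improve the constants but not the exponents. In a convergent computation the error should decrease like a power of $N$, so that $p$ is proportional to $\log N$ (compare \cite{Alu}). The Coulomb sum then costs $N\log^2N$. For the Cauchy kernel in the plane, Pan, Reif and Tate \cite{PRT} reduced the work per particle to a power of $\log p$. We know of no published improvement on the exponent $2$ in three dimensions.

All of the methods in the first paragraph face the same trade-off. If a box with $s$ particles carries $R$ expansion coefficients, and nearby pairs are summed directly, the work per particle is at least of the order
\begin{equation}\label{tradeoff}
s+R/s\ge2\sqrt R.
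\end{equation}
For the Coulomb kernel $R$ is at least of the order $p^2$. Thus, even if every coefficient could be formed and translated at unit cost, the total would be $N\log N$. Proposition~\ref{barrier} makes this precise. Jiang and Greengard conjecture, from their timings, that a hybrid of the existing schemes could be significantly faster for $1/r$. Here we address the asymptotic form of that question, and show that the limit set by \eqref{tradeoff} can be passed.

Our model is the standard \emph{word RAM}. Words have $\Theta(\log N)$ bits, and integer arithmetic, bitwise operations and memory access on words take unit time. We fix $c\ge1$ and set
\[
p=\lceil c\log_2N\rceil .
\]
The \emph{summation problem} for $K$ is the following. The input consists of $N$ distinct points of $[0,1)^d$ and $N$ charges in $[-1,1]$, all coordinates and charges being multiples of $2^{-p}$. The output is every $u_i$ with absolute error at most $2^{-p}$. An arithmetic operation on $p$-bit numbers takes constant time, so running times in this model are comparable with the counts above.

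\begin{theorem}\label{main}
For every fixed $c\ge1$ and $\eta>0$, the summation problem for $K(\x)=1/|\x|$ in $\R^3$ can be solved deterministically on a word RAM in time
\[
O\bigl(N(\log N)^{3/5+\eta}\bigr),
\]
including all precomputation.
\end{theorem}

Much of the construction does not depend on the kernel.

\begin{definition}\label{adm}
A real kernel $K$, independent of $N$, is \emph{admissible} if there are constants $C_K,A\ge1$ and an integer $a\ge0$ such that
\[
|\partial^\alpha K(\x)|\le C_K\,\alpha!\,A^{|\alpha|}\,|\x|_\infty^{-a-|\alpha|}
\qquad\text{for all $\alpha$ and }0<|\x|_\infty\le2,
\]
and if $K$ can be evaluated at a dyadic rational point to within $2^{-t}$ in time polynomial in $t$ and in the length of the point.
\end{definition}

By Cauchy's estimates, the logarithm and the power, Yukawa and Mat\'ern kernels with fixed rational parameters are admissible.

\begin{theorem}\label{general}
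Fix $d\ge1$, $c\ge1$ and $\eta>0$. The summation problem in $\R^d$ can be solved deterministically on a word RAM in time $O(N(\log N)^{\theta+\eta})$, where
\begin{enumerate}
\item[(a)] $\theta=(d-1)/2$ if $K(\x)=|\x|^{-\gamma}$ with $\gamma>0$ fixed and rational;
\item[(b)] $\theta=(d^2-1)/(2d+1)$ if $K$ is any admissible kernel.
\end{enumerate}
\end{theorem}

For $d=1,2,3$, the exponents in (b) are $0$, $3/5$ and $8/7$, against $1$, $2$ and $3$ for DMK. The algorithm keeps the usual upward and downward passes, and differs from earlier ones in three respects.

\begin{enumerate}
\item Near interactions are not summed pair by pair. A particle fills a whole word, so packing and table lookup do not apply to it directly. We split the sum into about $p$ sums modulo small primes, in each of which a particle takes only $O(\log p)$ bits. One lookup then treats about $p^2$ pairs, and the term $s$ in \eqref{tradeoff} becomes $s/p$.
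\item To profit from this, the $p^2$ multipole moments of $s$ particles must be formed in much less than $sp$ time. We express the solid harmonics through a few powers of linear forms, multiplied by polynomials of low degree. Particles with equal residues then share most of the work.
\item The pairs are partitioned into $O(N/s)$ blocks for every distribution, however strongly graded.
\end{enumerate}

Several tools are borrowed. Repeated reduction modulo small primes is due to Kedlaya and Umans \cite{KU}. Ghosh, Harsha, Herdade, Kumar and Saptharishi \cite{GHHKS} adapted it to approximate evaluation of real polynomials, and the first two steps in the proof of Lemma~\ref{core} follow these works. Fast evaluation alone, however, does not affect \eqref{tradeoff}. Tabulating small matrix blocks is the method of \cite{ADKF,Wil}, and packed residues were used for the 3SUM problem in \cite{BDP}. Our factorization of harmonics is a confluent version of Whittaker's representation \cite{Whi}, and the way we use it resembles one stage of a butterfly algorithm \cite{MB}. The partition is related to the adaptive lists of \cite{CGR} and to the decomposition of \cite{CK}.

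Section 2 fixes notation and recalls two ways of sharing work among many small computations. Section 3 treats the Coulomb kernel and proves Theorem~\ref{main}. Section 4 treats other kernels, and Section 5 describes what remains open.

\section{Mathematical preliminaries and notation}

Throughout, $d$, $c$, an admissible kernel $K$ and a small $\eta>0$ are fixed, and $N$ is large. Constants in $O(\cdot)$, including those in $p^{O(1)}$, may depend on the fixed data. Note that $N\le2^p$. We set
\[
D=\lceil p^\eta\rceil,
\]
and write $X\lesssim Y$ if $X=O(p^{C\eta}Y)$ with $C$ depending only on $d$. Since $\eta$ is arbitrary, it suffices to prove the running times in the form $\lesssim Np^\theta$.

\subsection{Working precision}

We compute in fixed point with $b=p\lceil\log_2p\rceil^2$ fractional bits, and treat complex numbers as pairs of reals. A number is \emph{moderate} if its modulus is at most $2^{O(p\log p)}$. It is \emph{negligible} if it is $2^{-b}$ times a moderate number. An arithmetic operation on moderate numbers takes time $(\log p)^{O(1)}\lesssim1$.

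A matrix or polynomial is \emph{explicit} if it has $p^{O(1)}$ entries or coefficients, all moderate, which can be computed to within $2^{-b}$ in time $p^{O(1)}$ without reference to the input. For a family of such objects, these bounds are understood to be uniform.

\subsection{Boxes and Taylor polynomials}

With $A$ and $a$ as in Definition~\ref{adm}, let
\[
\kappa=\lceil2dA\rceil+1,\qquad L=p+\lceil\log_2(\kappa+1)\rceil,\qquad n=(a+3)p .
\]
A \emph{box} $Q$ at level $l\in\{0,\dots,L\}$ is a half-open dyadic subcube of $[0,1)^d$ of side $2^{-l}$. Its center is $\bc_Q$, and $\y^Q=2^l(\y-\bc_Q)$ is the local coordinate of a point $\y$. Two boxes at level $l$ are \emph{neighbors} if their centers differ by at most $\kappa2^{-l}$ in the maximum norm. We write $Q^*$ for the union of the neighbors of $Q$, including $Q$ itself. Parents of neighbors are neighbors, so $E\subset Q$ implies $E^*\subset Q^*$. At level $L$, distinct input points never lie in neighboring boxes.

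\begin{lemma}\label{taylor}
Let $0\le l\le L$ and $\bk\in\mathbb Z^d$, with $\kappa\le|\bk|_\infty\le2\kappa+1$ and $2^{-l}(|\bk|_\infty+1)\le2$. Let $T_{l,\bk}(\bd)$ be the Taylor polynomial of degree less than $n$ of $K(2^{-l}(\bk+\bd))$ at $\bd=0$. Then $T_{l,\bk}$ is explicit, the moduli of its coefficients have sum $O(2^{ap})$, and
\[
K(2^{-l}(\bk+\bd))=T_{l,\bk}(\bd)+O(2^{-3p})\qquad\text{for }|\bd|_\infty\le1 .
\]
\end{lemma}

\begin{proof}
For $|\bd|_\infty\le1$ we have $|\bk+\bd|_\infty\ge2dA$. Hence the derivative of order $\alpha$ in $\bd$, divided by $\alpha!$, is at most $C_K2^{aL}(2d)^{-|\alpha|}$. There are at most $d^t$ multi-indices of order $t$. The coefficient sum is therefore at most $2C_K2^{aL}$, and the remainder is at most $C_K2^{aL-n}$. The coefficients can be computed by finite differences with step $2^{-p^{O(1)}}$.
\end{proof}

Since $\kappa\ge3$, the condition $2^{-l}(|\bk|_\infty+1)\le2$ holds whenever some $2^{-l}(\bk+\bd)$ with $|\bd|_\infty\le1$ is a difference of two points of the unit box. This will always be the case.

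Suppose now that $E$ is a box at level $l$ and that $\x\in[0,1)^d\setminus E^*$. Choose $j\ge0$ with $\kappa\le2^{-j}|\x^E|_\infty<2\kappa$, and write $2^{-j}\x^E=\bk+\hat\x$ with $\bk\in\mathbb Z^d$ and $|\hat\x|_\infty\le1/2$. Then $j\le l$ and $\kappa\le|\bk|_\infty\le2\kappa$. We call $g=(l,j,\bk)$ the \emph{label} of $\x$ relative to $E$. There are $O(p^2)$ labels in all. By Lemma~\ref{taylor}, for every $\y\in E$,
\begin{equation}\label{semi}
K(\x-\y)=P_g(\hat\x,\y^E)+O(2^{-3p}),\qquad
P_g(\hat\x,\y^E):=T_{l-j,\bk}(\hat\x-2^{-j}\y^E).
\end{equation}

\subsection{Packed computations and batched products}

The first part of the next lemma is due to Hopcroft, Paul and Valiant \cite{HPV}. Bit strings are stored packed into words.

\begin{lemma}\label{pack}
After precomputation in time $N^{1/2}p^{O(1)}$, each of the following takes time $O(1+t/\log N)$.
\begin{enumerate}
\item[(a)] Simulating $t$ steps of a fixed multitape Turing machine.
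\item[(b)] Answering a list of self-delimiting queries of total length $t$. Here each query has at most $\frac18\log_2N$ bits, and its answer is a fixed function of it, no longer than the query and computable in time $p^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The state and the $2r+1$ symbols around each head determine the next $r$ steps. If $r$ is a small enough multiple of $\log N$, there are at most $N^{1/2}$ such configurations, and we tabulate their effects.

(b) For each string of $\lfloor\frac12\log_2N\rfloor$ bits, tabulate the answers to the complete queries at its start, together with the length of those queries. Every lookup but the last advances by $\Omega(\log N)$ bits.
\end{proof}

We also use a theorem of Lotti and Romani \cite{LR}. For each $\eta'>0$ there is an integer $k$ such that an $R\times R$ matrix can be multiplied by an $R\times R^k$ matrix in $O(R^{k+1+\eta'})$ operations, by recursive use of a fixed bilinear identity over $\mathbb Q$.

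\begin{lemma}\label{batch}
Fix a catalog of at most $N^{1/2}p^{O(1)}$ explicit matrices, each with at most $R\le p^{O(1)}$ rows and columns. A batch of $m$ products, each of a catalog matrix with a moderate vector, can be computed with negligible error in time $\lesssim mR+N^{1/2}p^{O(1)}$.
\end{lemma}

\begin{proof}
Choose $\eta'$ with $R^{\eta'}\le p^\eta$. Sort the vectors into buckets according to their matrix, and pad each bucket with zero vectors to a multiple of $R^k=p^{O(1)}$. Round all entries to $b$ fractional bits and multiply exactly, $R^k$ vectors at a time. The recursion has depth $O(\log p)$, so after clearing denominators all integers have $O(b)$ bits.
\end{proof}

\section{The 3D Laplace kernel}

We first show what kernel splitting with a direct near field must cost. Sections 3.2--3.4 then develop tools valid for all $d$ and all admissible kernels. Sections 3.5 and 3.6 return to $1/r$ and complete the algorithm.

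\subsection{The cost of classical kernel splitting}

On a uniform grid or tree, Ewald summation, the FMM and DMK all replace $1/r$, beyond some distance $h$, by a kernel of finite rank $M$. Here $M$ counts Fourier modes, leaf multipole coefficients or leaf proxy charges. For uniformly distributed points, of the order of $N^2h^3$ pairs remain to be summed directly. The following elementary bound expresses the familiar fact that $p^2$ coefficients per box are needed. It is not used later.

\begin{proposition}\label{barrier}
Let $0<h\le1$, and let $S(\x,\y)=\sum_{m=1}^Ma_m(\x)b_m(\y)$ have bounded measurable factors. Suppose that $\bigl|S(\x,\y)-1/|\x-\y|\bigr|\le N^{-2}$ whenever $\x,\y\in[0,1]^3$ and $|\x-\y|\ge h$. Then $M+N^2h^3=\Omega(N\log N)$.
\end{proposition}

\begin{proof}
The case $h>1/6$ is trivial. It suffices to show that $M=\Omega(h^{-3}\log^2N)$ for $N^{-1/3}\le h\le1/6$. The claim then follows in that range from the inequality of the means, and for smaller $h$ because the hypothesis persists when $h$ is increased.

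Place $\lfloor1/(6h)\rfloor^3\le N$ disjoint open balls of radius $3h$ in the unit cube, with centers $\bc_t$. Let $H_1,\dots,H_{\nu^2}$ be real homogeneous harmonic polynomials of degree less than $\nu$, orthonormal on the unit ball. They and their gradients are bounded by $2^{O(\nu)}$ for $|\x|\le3$. Let $\chi$ be smooth, equal to $1$ for $|\x|\le2$ and to $0$ for $|\x|\ge3$. Define
\[
f_{t,i}(\x)=-\frac1{4\pi}\Delta\Bigl[(\chi H_i)\Bigl(\frac{\x-\bc_t}h\Bigr)\Bigr],\qquad
g_{t,i}(\y)=h^{-3}H_i\Bigl(\frac{\y-\bc_t}h\Bigr)\mathbf 1_{|\y-\bc_t|<h}.
\]
Since $1/(4\pi r)$ is the fundamental solution of $-\Delta$, the matrix
\[
\iint \frac{f_{t,i}(\x)\,g_{t',i'}(\y)}{|\x-\y|}\,d\x\,d\y
\]
is the identity. The support of each $f$ is at distance at least $h$ from that of each $g$, and all these functions have $L^1$ norm at most $2^{O(\nu)}$. Replacing the kernel by $S$ therefore changes each entry by at most $2^{O(\nu)}N^{-2}$. The matrix has order at most $N\nu^2$, so it stays invertible if $\nu$ is a small multiple of $\log N$. Its rank is now at most $M$.
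\end{proof}

\subsection{Polynomial kernels modulo small primes}

The next lemma is the source of the savings. The matrix in it has $m_1m_2q^d$ entries. The cost of applying it is that of reading the input and writing the output, plus only $m_1m_2/p$.

\begin{lemma}\label{core}
Let $P_{g,h}(\x,\y)$ be a family of $p^{O(1)}$ explicit polynomials of degree $O(p)$, and let $1\le q=O(p)$. After precomputation in time $N^{1/2}p^{O(1)}$, the following holds. Given labeled points $(g_i,\x_i)$, $i\le m_1$, and $(h_j,\y_j)$, $j\le m_2$, in $[-1,1]^d$, with $m_1,m_2\le p^{O(1)}$, the matrix
\begin{equation}\label{twist}
G_{(i,\alpha),j}=P_{g_i,h_j}(\x_i,\y_j)\,\y_j^\alpha,\qquad\alpha\in\{0,\dots,q-1\}^d,
\end{equation}
or its transpose can be applied to a moderate vector, with negligible error, in time
\[
\lesssim m_1q^d+m_2+\frac{m_1m_2}{p}.
\]
\end{lemma}

\begin{proof}
By separating real and imaginary parts, we may assume that all data are real.

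\emph{Step 1: an integer problem of low degree.}
Choose a constant $k_0$ such that $D^{k_0}$ exceeds $q$ and all the degrees. For a point $\y$, compute by repeated squaring integers $Y_{\nu,k}$, for $1\le\nu\le d$ and $0\le k<k_0$, with
\[
|Y_{\nu,k}|\le2^b,\qquad |2^{-b}Y_{\nu,k}-y_\nu^{D^k}|\le2^{1-b}.
\]
Define $X_{\nu,k}$ from $\x$ in the same way. If the entries of a multi-index $\beta$ have digits $\beta_{\nu,k}$ in base $D$, put
\[
Y^{[\beta]}=\prod_{\nu,k}Y_{\nu,k}^{\beta_{\nu,k}},\qquad\sigma(\beta)=\sum_{\nu,k}\beta_{\nu,k}.
\]
Then $2^{-b\sigma(\beta)}Y^{[\beta]}=\y^\beta+O(D2^{-b})$. Let $\sigma_0=2dk_0D$. For each $g,h$, fix once and for all integers $c_{\beta,\beta'}$ within $O(1)$ of $2^b$ times the coefficient of $\x^\beta\y^{\beta'}$ in $P_{g,h}$, and set
\[
\widetilde P_{g,h}(X,Y)=\sum_{\beta,\beta'}c_{\beta,\beta'}\,
2^{b(\sigma_0-\sigma(\beta)-\sigma(\beta'))}X^{[\beta]}Y^{[\beta']},\qquad
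\widetilde G_{(i,\alpha),j}=\widetilde P_{g_i,h_j}(X_i,Y_j)\,Y_j^{[\alpha]}.
\]
Then $2^{-b(1+\sigma_0+\sigma(\alpha))}\widetilde G_{(i,\alpha),j}$ differs negligibly from $G_{(i,\alpha),j}$. The scale factors depend only on the row, and are applied by shifting. It is thus enough to apply $\widetilde G$ or $\widetilde G^T$ exactly to an integer vector $v$ with entries of $O(Db)$ bits. The results also have $O(Db)$ bits.

\emph{Step 2: two rounds of residues.}
The product of the primes up to $t$ is $e^{\Theta(t)}$. So the results are determined by their residues modulo the primes $\mu\le CDb$, for a suitable constant $C$. Fix such a $\mu$. Replace the entries of $X_i$, $Y_j$ and $v$, and the coefficients of $\widetilde P$, by their least nonnegative residues modulo $\mu$, and consider the same matrix-vector product over the integers.

Each new result is congruent to the old one modulo $\mu$. It is a sum of $p^{O(1)}$ products of $O(D)$ nonnegative integers less than $\mu$, and hence is at most $p^{O(D)}$. It is therefore determined by its residues modulo the primes $\mu'\le C'D\log p$.

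There are $\lesssim p$ pairs $(\mu,\mu')$. Passing from one number to all its residues, or back, takes $\lesssim p$ steps on a Turing machine. For the first round we use fast Chinese remaindering, which is linear in the number of bits up to logarithmic factors \cite[Theorems 10.24 and 10.25]{GG}. For the second round, schoolbook arithmetic suffices.

\emph{Step 3: one pair of primes.}
Fix $(\mu,\mu')$, and regard the twice reduced data as elements of $\mathbb F_{\mu'}$. A labeled point together with one vector entry is now a \emph{record} of $O(\log p)$ bits.

Let $k_1\ge0$ be least with $D^{k_1}\ge q$. The \emph{class} of column $j$ is the tuple $z$ of those entries $Y_{\nu,k}$ of $Y_j$ that have $k<k_1$. The number of possible classes is
\[
U=(\mu')^{dk_1}\le(qD)^d(C'\log p)^{dk_1}\lesssim q^d .
\]
For $\alpha$ as in \eqref{twist}, the value $Y_j^{[\alpha]}=z^{[\alpha]}$ depends only on the class. Hence
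\begin{equation}\label{classes}
(\widetilde Gv)_{i,\alpha}=\sum_z z^{[\alpha]}V_{i,z},\qquad
V_{i,z}=\sum_{j\text{ of class }z}\widetilde P_{g_i,h_j}(X_i,Y_j)\,v_j .
\end{equation}
For each $i$, the first sum applies a Kronecker product of $dk_1$ matrices of size $D\times\mu'$. By separation of variables, it takes $\lesssim q^d$ Turing machine steps.

To compute $V$, sort the columns by class. Cut each class, and also the list of indices $i$, into groups of at most $B=\lfloor\varepsilon\log N/\log p\rfloor$ records. For each row group and each column group, form a query consisting of $\mu$, $\mu'$ and the two groups. Its answer is the list of contributions of that column group to the sums $V_{i,z}$, for $i$ in the row group. If the constant $\varepsilon>0$ is small, these queries satisfy the conditions of Lemma~\ref{pack}(b). If class $z$ has $n_z$ columns, the total number of records in the queries is
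\begin{equation}\label{records}
\sum_z\Bigl(m_1\Bigl\lceil\frac{n_z}B\Bigr\rceil+n_z\Bigl\lceil\frac{m_1}B\Bigr\rceil\Bigr)
\le m_1U+m_2+\frac{2m_1m_2}B .
\end{equation}

For the transpose, the two stages are reversed. We first compute $V'_{i,z}=\sum_\alpha z^{[\alpha]}v_{i,\alpha}$. A query then carries the values $V'_{i,z}$ for its row group. Its answer gives, for each $j$ in its column group, the contribution of the row group to $\sum_i\widetilde P_{g_i,h_j}(X_i,Y_j)V'_{i,z}$. The count \eqref{records} is unchanged.

\emph{Step 4: the total.}
One Turing machine computes the residues and writes out the queries for all pairs of primes. The queries are answered from the table. A second Turing machine adds up the answers and reconstructs the results. All remaining work consists of copying, and of rearranging $p^{O(1)}$ records by merge sort with tags of $O(\log p)$ bits. The number of machine steps and the total length of the queries are therefore both
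\[
\lesssim p\,(m_1q^d+m_2+m_1m_2/p).
\]
Lemma~\ref{pack} divides this by $\log N=\Theta(p)$.
\end{proof}

\subsection{An adaptive partition of the pairs}

For a strongly graded distribution, the usual adaptive tree with $s$ points per leaf can have many more than $N/s$ boxes. We therefore attach expansions only to selected boxes. In a product of two sets below, the first holds the targets and the second the sources.

\begin{lemma}\label{partition}
Let $\mathcal X$ be a set of $m$ input points, and let $s\ge1$. There is a family of $O(1+m/s)$ boxes, called \emph{cells}, that includes the unit box and has the following properties. If each point is \emph{owned} by the smallest cell containing it, every cell owns $O(s)$ points. The ordered pairs of distinct points of $\mathcal X$ are partitioned into $O(1+m/s)$ blocks of three kinds:
\begin{enumerate}
\item[(a)] \emph{near blocks}, consisting of the pairs of distinct points in $\mathcal A\times\mathcal A'$, for lists $\mathcal A,\mathcal A'$ of $O(s)$ points;
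\item[(b)] \emph{mixed blocks} $\mathcal A\times(\mathcal X\cap E)$ or $(\mathcal X\cap E)\times\mathcal A$, where $E$ is a cell and $\mathcal A$ is a list of $O(s)$ points outside $E^*$;
\item[(c)] \emph{far blocks} $(\mathcal X\cap E)\times(\mathcal X\cap F)$, where $E,F$ are cells with $F\cap E^*=E\cap F^*=\emptyset$.
\end{enumerate}
The cells and blocks can be found in time $O(m\log 2m)$, and in time $O(N)$ when $m=N$ and $s\ge\log_2N$.
\end{lemma}

\begin{proof}
We assign weights from the finest level upward. A box at level $L$ has weight $1$ if it contains a point, and $0$ otherwise. For any other box $Q$, let $W(Q)$ be the total weight of its children. If $W(Q)\ge2s$, declare $Q$ a cell and give it weight $s$. Otherwise give it weight $W(Q)$. The unit box is declared a cell in any case.

Each cell other than the unit box lowers the total weight by at least $s$, so there are at most $1+m/s$ cells. All weights are less than $2s$, so $W(Q)<2^{d+1}s$. Now $W(Q)$ counts $s$ for each maximal cell strictly inside $Q$, and $1$ for each point of $Q$ outside those cells. Thus every box has $O(1)$ such cells and $O(s)$ such points.

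List the cells as $Q_1,Q_2,\dots$ in order of nondecreasing size. Say that a pair \emph{meets} $Q$ if one of its points is in $Q$ and the other is in $Q^*$. Assign each pair to the first cell that it meets. Every pair meets the unit box.

Fix $t$. The \emph{items} are the maximal cells among $Q_1,\dots,Q_{t-1}$, together with the points outside those cells. Each item lies in a single box at the level of $Q_t$. By the weight bound, $Q_t^*$ contains $O(1)$ cell items and $O(s)$ point items.

Let $\x$ and $\y$ belong to items $I$ and $J$. Because $E\subset I$ implies $E^*\subset I^*$, the pair meets an earlier cell exactly when $I$ is a cell and $\y\in I^*$, or $J$ is a cell and $\x\in J^*$. If both are cells and $J$ is not larger than $I$, then $\x\in J^*$ implies $\y\in I^*$, and the latter is equivalent to $J\subset I^*$. So whether a pair is assigned to $Q_t$ depends only on its two items.

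The assigned pairs of point items form two near blocks, according to whether the target is in $Q_t$ or in $Q_t^*\setminus Q_t$. For each cell item, the assigned pairs with point items form two mixed blocks. Each assigned ordered pair of cell items is a far block. This gives $O(1)$ blocks for each $t$.

For the construction, sort the points by the interleaved bits of their coordinates. This takes time $O(m\log2m)$, or $O(N)$ by radix sort. The compressed tree, in which chains of boxes with a single nonempty child are contracted, is then built in linear time \cite{Chan}. Every cell other than the unit box has at least two nonempty children, so the cells are found in one pass over this tree. To list the items in a neighbor of $Q_t$, locate that box by binary search and descend until reaching earlier cells or points. This takes time $O(s+\log m)$. Sorting the cells takes time $O(\log 2m)$ per cell.
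\end{proof}

\subsection{Near interactions at less than one operation per pair}

\begin{lemma}\label{near}
Let $K$ be admissible. After precomputation in time $N^{1/2}p^{O(1)}$, the sums \eqref{sum} restricted to any $m\le p^{O(1)}$ input points, with any charges in $[-1,1]$, can be computed in time
\[
\lesssim m+m^2/p .
\]
Each kernel value is in error by $O(2^{-3p})$, and the rounding error is negligible.
\end{lemma}

\begin{proof}
Consider first a block of at most $m$ sources in a box $E$ and at most $m$ targets outside $E^*$. By \eqref{semi} and Lemma~\ref{core} with $q=1$, it takes time $\lesssim m+m^2/p$. If sources and targets are exchanged, we use the transposed matrix for the admissible kernel $K(-\x)$. A single pair is such a block, with $E$ at level $L$, and takes time $\lesssim1$. This settles the case $m\le D$.

For $m>D$, apply Lemma~\ref{partition} with $s=\lceil m/D\rceil$. There are $O(D)$ blocks. The mixed and far blocks have the form just considered. A near block is computed recursively on the $O(m/D)$ points of $\mathcal A\cup\mathcal A'$, with the charges outside $\mathcal A'$ set to zero.

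Since $m\le p^{O(1)}$, the recursion has bounded depth. The total size of the subproblems grows by a bounded factor at each step, so it remains $O(m)$. A subproblem of size $m'\le m$ costs $\lesssim m'(1+m/p)$ apart from its recursive calls, and the bound follows by summing.
\end{proof}

\subsection{Forming and evaluating harmonic expansions}

Now let $d=3$. For a complex parameter $\zeta$, set
\[
w(\y,\zeta)=(y_1+iy_2)+2y_3\zeta+(-y_1+iy_2)\zeta^2,\qquad
w(\y,\zeta)^k=\sum_{m=0}^{2k}R_{k,m}(\y)\,\zeta^m .
\]
The gradient of $w$ in $\y$ is $(1-\zeta^2,\,i(1+\zeta^2),\,2\zeta)$, and the squares of its entries sum to zero. So every $R_{k,m}$ is harmonic.

In the three coordinates $y_1+iy_2$, $2y_3$ and $-y_1+iy_2$, the $R_{k,m}$ have positive integer coefficients and involve pairwise disjoint sets of monomials. Those with $k<n$ therefore form a basis of the $n^2$-dimensional space of harmonic polynomials of degree less than $n$. Moreover, the coordinates of a harmonic polynomial in this basis can be read off from its monomial coefficients, and are moderate if those are. We write $\be(\y)$ for the column vector of these basis functions.

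Computing the moments $\sum_j\rho_j\be(\y_j)$ from all monomial moments would cost $p^3$, which is too much. The following factorization avoids this.

\begin{lemma}\label{factor}
Let $1\le q\le n$, $M=\lceil2n/q\rceil$ and $\omega=e^{2\pi i/M}$. For $k<n$ and $0\le m\le2k$, put $r=\max(0,\lfloor k/q\rfloor-1)$. Then
\begin{equation}\label{fact}
R_{k,m}(\y)=\sum_{t=0}^{M-1}w(\y,\omega^t)^{rq}\,f_{k,m,t}(\y),
\end{equation}
where the $f_{k,m,t}$ are explicit polynomials of degree less than $2q$.
\end{lemma}

\begin{proof}
Exactly $q$ integers in $[0,Mq)$ are congruent to $m$ modulo $M$, and $m$ is one of them. Let $\Lambda$ be the polynomial of degree less than $q$ that equals $1$ at $m$ and vanishes at the others. By Lagrange's formula, its coefficients are rational and at most $(Mq)^q$ in modulus.

The operator $\vartheta=\zeta\,\partial/\partial\zeta$ multiplies $\zeta^{m'}$ by $m'$. Since $2k<Mq$,
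\[
\frac1M\sum_{t=0}^{M-1}\omega^{-tm}\bigl[\Lambda(\vartheta)w^k\bigr](\y,\omega^t)
=\sum_{m'\equiv m\ (\mathrm{mod}\ M)}\Lambda(m')R_{k,m'}(\y)=R_{k,m}(\y).
\]
For $e<q$, the Leibniz rule writes $\vartheta^ew^k$ as a sum of $k^e$ products $\prod_{\nu=1}^k\vartheta^{e_\nu}w$ with $\sum_\nu e_\nu=e$. In each product at least $\max(0,k-e)\ge rq$ factors equal $w$. Removing $rq$ of them leaves a polynomial of degree $k-rq<2q$ in $\y$, with coefficients at most $2^{O(q)}$. This gives \eqref{fact} with moderate coefficients. They are computed in polynomial time by expanding $\Lambda(\vartheta)w^k$ and dividing exactly by $w^{rq}$.
\end{proof}

\begin{corollary}\label{moments}
Let $1\le q\le n$ and $s\le p^{O(1)}$, and let $O(s)$ points $\y_j\in[-1,1]^3$ be given. The map $v\mapsto\sum_jv_j\be(\y_j)$ can be applied to a moderate vector, with negligible error, in time
\[
\lesssim p^2q+s+\frac{ps}{q^2},
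\]
plus one product with a fixed explicit matrix having $O(p^2q)$ rows and columns. The same holds for its transpose, which evaluates a harmonic polynomial at the points.
\end{corollary}

\begin{proof}
Only $m_1=O(p^2/q^2)$ different powers $w(\y,\omega^t)^{rq}$ occur in \eqref{fact}. Take them as the polynomials of Lemma~\ref{core}, with one row label for each pair $(t,r)$, no dependence on $\x$, and $2q$ in place of $q$. We obtain all the sums
\[
\sum_jv_j\,w(\y_j,\omega^t)^{rq}\,\y_j^\alpha,\qquad\alpha\in\{0,\dots,2q-1\}^3,
\]
in time $\lesssim m_1q^3+s+m_1s/p$. By \eqref{fact}, the desired moments are fixed linear combinations of these $O(p^2q)$ sums. For evaluation, apply the two transposed factors in the opposite order.
\end{proof}

\subsection{The full algorithm}\label{full}

Let $K(\x)=1/|\x|$. Besides the matrix of Corollary~\ref{moments}, our catalog contains the following explicit matrices, and all transposes.

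\emph{Shifts.} For boxes $E\subset Q$, there is a matrix $S_{Q,E}$ with moderate entries such that
\[
\be(\y^Q)=S_{Q,E}\,\be(\y^E).
\]
It depends only on the position of $E$ relative to $Q$, and $S_{Q,E}=S_{Q,F}S_{F,E}$ whenever $E\subset F\subset Q$. The catalog holds the $O(N^{1/2})$ shifts across at most $(\log_2N)/(2d)$ levels. Since $L=O(\log N)$, every shift is a product of $O(1)$ of these.

\emph{Interactions.} The Taylor polynomial $T_{l,\bk}$ is harmonic, so there is a matrix $M_{l,\bk}$ with
\[
T_{l,\bk}(\x-\y)=\be(\x)^TM_{l,\bk}\,\be(\y).
\]
There are $O(p)$ such matrices.

\emph{Inversion.} For $\x\notin E^*$, let $\x'=\x^E/|\x^E|^2$. For $\y\in E$ we have
\begin{equation}\label{kelvin}
|\x-\y|^2=|\x-\bc_E|^2\bigl(1-2\,\x'\cdot\y^E+|\x'|^2|\y^E|^2\bigr),
\qquad|\x'|\,|\y^E|\le\frac{\sqrt d}{2\kappa}\le\frac14 .
\end{equation}
Expand the power $-1/2$ of the bracket in Legendre polynomials. The term of order $k$ is at most $4^{-k}$. It is a polynomial with rational coefficients of size $2^{O(k)}$, harmonic and homogeneous of degree $k$ in each of $\x'$ and $\y^E$. Keeping the terms with $k<n$ gives a single explicit matrix $Z$ with
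\begin{equation}\label{inv}
K(\x-\y)=K(\x-\bc_E)\,\be(\x')^TZ\,\be(\y^E)+O(2^{-3p}).
\end{equation}
The quantities $\x'$ and $K(\x-\bc_E)$ are computed to working precision by Newton's method, in time $\lesssim1$.

Let $\mathcal X$ be the set of all input points. Each cell $E$ has an outgoing expansion $\Phi(E)=\sum_{\x_j\in E}\rho_j\be(\x_j^E)$. It also has an incoming expansion $\Psi(E)$, initially zero, which stands for the potential $\be(\x^E)^T\Psi(E)$ on $E$. The \emph{parent cell} of $E$ is the smallest cell strictly containing it.

\begin{center}\textbf{The algorithm}\end{center}

\noindent\textbf{Step 1: Precomputation.}
Set $q=\lceil p^{1/5}\rceil$ and $s=\lceil p^{8/5}\rceil$. Build the tables and the catalog. Construct the cells and blocks of Lemma~\ref{partition}.

\medskip\noindent\textbf{Step 2: Upward pass.}
For each cell, form the moments of the points it owns, using Corollary~\ref{moments}. Then, from fine levels to coarse, add $S_{Q,E}\Phi(E)$ to the expansion of the parent cell $Q$ of each cell $E$.

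\medskip\noindent\textbf{Step 3: Far blocks.}
For a block $(\mathcal X\cap E)\times(\mathcal X\cap F)$, let $Q\supset E$ and $Q'\supset F$ be the largest boxes at a common level $l$ that are not neighbors. Their parents are neighbors, so $\bk=2^l(\bc_Q-\bc_{Q'})$ satisfies $\kappa<|\bk|_\infty\le2\kappa+1$. Add $S_{Q,E}^TM_{l,\bk}S_{Q',F}\Phi(F)$ to $\Psi(E)$.

\medskip\noindent\textbf{Step 4: Mixed blocks.}
For $\mathcal A\times(\mathcal X\cap E)$, add $K(\x-\bc_E)\,\be(\x')^TZ\,\Phi(E)$ to the potential at each $\x\in\mathcal A$. For $(\mathcal X\cap E)\times\mathcal A$, add $Z^T\sum_{\x_j\in\mathcal A}\rho_jK(\x_j-\bc_E)\,\be(\x_j')$ to $\Psi(E)$. Both use Corollary~\ref{moments} at the inverted points.

\medskip\noindent\textbf{Step 5: Downward pass.}
From coarse levels to fine, add $S_{Q,E}^T\Psi(Q)$ to $\Psi(E)$, where $Q$ is the parent cell of $E$. Then evaluate each incoming expansion at the points owned by its cell, and add the values to their potentials.

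\medskip\noindent\textbf{Step 6: Near blocks.}
For each near block, apply Lemma~\ref{near} to $\mathcal A\cup\mathcal A'$, with the charges outside $\mathcal A'$ set to zero. Add the results to the potentials on $\mathcal A$.

\subsubsection{Error and complexity analysis}

\begin{proof}[Proof of Theorem~\ref{main}]
Every ordered pair lies in exactly one block, and the shifts are exact identities. Without rounding, each kernel value would be replaced by one within $O(2^{-3p})$ of it, by Lemma~\ref{taylor}, \eqref{inv} and Lemma~\ref{near}. The resulting error in each $u_i$ is $O(N2^{-3p})=O(2^{-2p})$.

Next consider rounding. Each stage of the computation is linear, and commits a negligible error when its input is moderate. A chain of shifts, however long, equals a single shift. So the exact map from any stage to any later one is a sum of $N^{O(1)}$ products of $O(1)$ moderate matrices, and has one uniform moderate bound. In particular, all exact intermediate vectors are uniformly moderate.

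Suppose that the computed vectors are within $1$ of the exact ones before some stage. Then the errors committed up to and including that stage are uniformly negligible, and so is their total effect on its output. By induction this holds throughout. Since $b/(p\log p)\to\infty$, the final error is less than $2^{-p}$ for large $N$.

It remains to count the work. Step 1 takes time $O(N)$. There are $O(N/s)$ cells and blocks, and each needs a bounded number of the following operations.
\begin{itemize}
\item Forming or evaluating an expansion takes time $\lesssim p^2q+s+ps/q^2$, by Corollary~\ref{moments}.
\item A product with a catalog matrix takes amortized time $\lesssim p^2q$, by Lemma~\ref{batch}.
\item A near block takes time $\lesssim s+s^2/p$, by Lemma~\ref{near}.
\end{itemize}
The catalog products can be arranged in $O(L)$ batches: a bounded number for each level in Steps 2 and 5, and a bounded number for everything else. The additive terms in Lemma~\ref{batch} therefore total $N^{1/2}p^{O(1)}=o(N)$.

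With our choice of $q$ and $s$, each of $p^2q$, $ps/q^2$ and $s^2/p$ is $O(p^{11/5})$. The running time is thus
\[
\lesssim\frac Ns\,p^{11/5}\le Np^{3/5}.\qedhere
\]
\end{proof}

\section{General kernels}

\subsection{Kernels that reduce to $1/r$}

\begin{corollary}
The bound of Theorem~\ref{main} also holds in $\R^3$ for the components of $\x/|\x|^3$, for those of the Stokeslet $I/|\x|+\x\x^T/|\x|^3$, and for $e^{-\lambda|\x|}/|\x|$ with any fixed $\lambda\in\mathbb Q+i\mathbb Q$.
\end{corollary}

\begin{proof}
Since $c$ is arbitrary, we may call Theorem~\ref{main} with any fixed multiple of $p$ bits. To differentiate the potential in one coordinate, add a copy of each point with zero charge, displaced by $h=2^{-6p}$ in that coordinate. Subtract the known term $\rho_i/h$ from the potential at the copy of $\x_i$, and take a difference quotient. Its truncation error is $O(N2^{3p}h)=O(2^{-2p})$. This treats $\x/|\x|^3$.

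If $\Pi$ is a fixed polynomial, then $\Pi(\x-\y)$ is a sum of $O(1)$ products of monomials in $\x$ and in $\y$. So a sum with kernel $\Pi K$ reduces to $O(1)$ sums with kernel $K$. This treats the Stokeslet.

Finally, write $e^{-\lambda r}/r=\sum_{k\ge0}(-\lambda)^kr^{k-1}/k!$, with $r=|\x|$, and fix an integer $m>4(c+1)$. Each term with $k\le m+1$ is a polynomial or a polynomial divided by $r$, and is covered by the preceding paragraph. The remaining terms add up to a kernel of class $C^m$. Replace it, in both variables, by its local tensor-product Lagrange interpolant on $m^3$ nodes of a uniform dyadic grid of spacing $\Theta(N^{-1/4})$. The total error is $O(N^{1-m/4})=o(2^{-p})$. Moving the charges to the grid and the potentials back takes time $O(N)$. Convolution on the grid takes time $N^{3/4}p^{O(1)}$ by the FFT.
\end{proof}

\subsection{The general power function}

For kernels that are not harmonic, we let $\be(\y)$ be the vector of all $O(p^d)$ monomials of degree less than $n$. The matrices $S_{Q,E}$ and $M_{l,\bk}$ are defined as before, and remain explicit. Corollary~\ref{moments} is replaced by Lemma~\ref{core} with $m_1=1$, $P=1$ and $q=n$. It forms or evaluates an expansion at $m$ points in time
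\begin{equation}\label{mono}
\lesssim p^d+m .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{general}(a)]
Expand the power $-\gamma/2$ of the bracket in \eqref{kelvin} in Gegenbauer polynomials. The term of order $k$ is homogeneous of degree $k$ in each of $\x'$ and $\y^E$, has rational coefficients of size $2^{O(k)}$, and is at most $\binom{k+\gamma-1}{k}4^{-k}$. Thus \eqref{inv} holds again with an explicit matrix $Z$.

The algorithm and error analysis of Section~\ref{full} now apply. Each cell or block takes time $\lesssim p^d+s+s^2/p$. With $s=\lceil p^{(d+1)/2}\rceil$, the total is $\lesssim(N/s)p^d\le Np^{(d-1)/2}$.
\end{proof}

\subsection{Admissible kernels}

For a general kernel there is no inversion formula. The points of a mixed block may be spread over $\Theta(p)$ length scales, and a full expansion at every scale would be too expensive. We use instead the fact that few moments matter at a large distance.

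\begin{proof}[Proof of Theorem~\ref{general}(b)]
We use the monomial expansions just described, and only Step 4 changes. Set
\[
J=\bigl\lceil p^{(d-1)/(2d+1)}\bigr\rceil,\qquad s=pJ^{d+1}.
\]
Consider a block $\mathcal A\times(\mathcal X\cap E)$, and give each point of $\mathcal A$ its label $g=(l,j,\bk)$ relative to $E$. Write the polynomial in \eqref{semi} as
\[
P_g(\hat\x,\y^E)=\sum_{|\beta|<n}P_{g,\beta}(\hat\x)\,(\y^E)^\beta .
\]
We must evaluate $\sum_\beta P_{g,\beta}(\hat\x)\,\Phi(E)_\beta$ at each point of $\mathcal A$.

For a given $E$ there are $O(J)$ labels with $j<J$. We add the coefficient matrices of all the $P_g$ to the catalog. For each of these $O(J)$ labels, one catalog product gives a polynomial in $\hat\x$, which we evaluate at the points with that label. By \eqref{mono}, all this takes time $\lesssim Jp^d+s$.

For $j\ge J$, we drop the terms with $|\beta|\ge n/J$. Since $|\hat\x|_\infty,|\y^E|_\infty\le1/2$, the dropped part of any power $(\hat\x-2^{-j}\y^E)^\alpha$ is at most $2^{-jn/J}\le2^{-n}$. By the coefficient bound in Lemma~\ref{taylor}, each kernel value changes by $O(2^{ap-n})=O(2^{-3p})$. There remain $O((p/J)^d)$ indices $\beta$. Apply Lemma~\ref{core} with $q=1$ to the family $P_{g,\beta}$, using these indices as column labels. This takes time
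\[
\lesssim s+(p/J)^d+s\,(p/J)^d/p .
\]

Blocks with sources and targets exchanged use the transposed operations for $K(-\x)$. The error analysis is unchanged. By the choice of $J$ and $s$,
\[
s\,(p/J)^d/p=Jp^d,\qquad s\le s^2/p=pJ^{2d+2}=\Theta(Jp^d).
\]
Every cell and block therefore takes time $\lesssim s^2/p$, and the total is
\[
\lesssim Ns/p=NJ^{d+1}=O\bigl(Np^{(d^2-1)/(2d+1)}\bigr).\qedhere
\]
\end{proof}

\section{Conclusions}

At polynomial accuracy, the balance between direct interactions and expansion coefficients confines kernel splitting for the Coulomb potential to at least $N\log N$ work. We have shown that this limit belongs to the method. On a word RAM, the sum itself can be computed in time $O(N(\log N)^{3/5+\eta})$, for every configuration of points with coordinates of $O(\log N)$ bits.

The result relies on access to the bits of the input and on table lookup. It does not bound the size of arithmetic circuits, and we have not treated precisions much larger than $\log N$. The constants arising from the two rounds of residues and from rectangular matrix multiplication are very large, and we report no numerical experiments.

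We do not know whether $3/5$ is optimal. If the moments of $p^{3/2}$ particles could be formed in time $\lesssim p^2$, and expansions evaluated equally fast, the same algorithm would have exponent $1/2$. Going further would require either a faster near field or a method that never writes down all $p^2$ coefficients of a box. Whether time $N(\log N)^{o(1)}$ is attainable in three dimensions remains open.

\end{document}
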